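\documentclass[12pt,leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem*{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem*{remark}{Remark}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nn}[1]{\|#1\|_{(n)}}

\begin{document}
\title[Lower Bounds for U-Statistic Processes]{Lower Bounds and a Converse Limit Theorem for Two-Sample U-Statistic Processes of Long-Range Dependent Gaussian Data with Spectrum Bounded Below}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dehling, Rooch and Wendler found the limit of the two-sample U-statistic process of long-range dependent data for kernels with summable Hermite coefficients, and suggested that this condition can be relaxed. We determine exactly how far, for Gaussian sequences with covariances $k^{-D}L(k)$ and spectrum bounded away from zero, such as fractional Gaussian noise. We prove matching lower and upper bounds in probability for all measurable kernels. Under the normalization belonging to a Hermite rank $m<1/D$, the process has a continuous limit if and only if the reduction principle holds in probability, and this is equivalent to an explicit condition on the kernel. Moments of some order above $2/(2-mD)$ suffice for kernels of rank $m$, and moments of all orders below $2/(3-mD)$ are necessary. Examples show that both exponents are optimal.
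\end{abstract}
\maketitle

\section{Introduction}

This paper is concerned with the question for which kernels $h$ the two-sample U-statistic process
\[
U_n(h,\lambda)=\sum_{i=1}^{[n\lambda]}\sum_{j=[n\lambda]+1}^n h(\xi_i,\xi_j),\quad 0\le\lambda\le1,
\]
of a long-range dependent Gaussian sequence obeys a non-central limit theorem. We give two results, both for sequences whose spectrum is bounded below. The first is a lower bound, with a matching upper bound, for the size in probability of the process. The second characterizes the kernels for which the process, under the usual long-memory normalization, has a continuous limit. Neither requires more of the kernel than measurability.

The maximum of $U_n(h,\cdot)$ is a standard statistic for detecting a change-point. The CUSUM test and the Wilcoxon test are the best known cases. The class of kernels that we describe thus tells us which tests of this kind can be calibrated by means of Hermite processes.

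Dehling, Rooch and Wendler (2014) obtained the limit of the process for kernels with absolutely summable normalized Hermite coefficients, and for kernels of bounded variation in each variable. They observed that the first condition excludes the Wilcoxon kernel and the second the CUSUM kernel, although both theorems formally give the right limits, and suggested that milder assumptions should be enough. Sufficient conditions for one-sample statistics are due to Dehling and Taqqu (1989), L\'evy-Leduc et al.\ (2011) and Beutner and Z\"ahle (2014). Sly and Heyde (2008) treated partial sums of functions with regularly varying tails. Necessary conditions on a general kernel are known for independent data; see Gin\'e and Zinn (1994) for the central limit theorem, and Zhang (1999) and Lata{\l}a and Zinn (2000) for strong laws. We know of no such result under long-range dependence.

Throughout, $(\xi_i)_{i\ge1}$ is a stationary sequence of jointly Gaussian standard normal variables with
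\begin{equation}\label{eq:lrd}
\gamma(k)=\Cov(\xi_1,\xi_{1+k})=k^{-D}L(k),\quad k\ge1,
\end{equation}
where $0<D<1$ and $L$ is slowly varying. We also assume that for some $\sigma\in(0,1)$ and all finite real sequences $(c_i)$
\begin{equation}\label{eq:spec}
\Var\Big(\sum_i c_i\xi_i\Big)\ge\sigma^2\sum_i c_i^2 .
\end{equation}
This says that the spectral measure dominates a multiple of Lebesgue measure. It holds for long-range dependent fractional Gaussian noise and invertible FARIMA processes, and for any sequence with an independent white noise component.

\section{Definitions and Main Results}

\subsection{Kernels and Hermite coefficients}
A kernel is a Borel function $h:\R^2\to\R$. We call $h(x,\cdot)$ and $h(\cdot,x)$ its rows and columns, and put $U_n^*(h)=\sup_\lambda|U_n(h,\lambda)|$. Let $\mu$ be the standard normal law, with density $\varphi$ and distribution function $\Phi$, and let $\mu^2=\mu\otimes\mu$. We write $H_k$ for the Hermite polynomials, $e_k=H_k/\sqrt{k!}$, and
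\[
\hat f(k)=\int fe_k\,d\mu,\qquad \hat h(k,l)=\int h\cdot(e_k\otimes e_l)\,d\mu^2 .
\]
These coefficients exist for functions in $L^p$, $p>1$. Let $M$ be the least integer with $MD>1$, and put $\Pi f=\sum_{k<M}\hat f(k)e_k$ and $\Pi'f=f-\Pi f$.

The size of $\sum_{i\le n}e_k(\xi_i)$ is governed by the weights
\[
v_n(k)=n\sum_{i=0}^{n-1}|\gamma(i)|^k,\qquad v_n(0)=n^2.
\]
They are nondecreasing in $n$, nonincreasing in $k$, and at least $n$. For $k\ge M$ we have $v_n(k)\le Cn$. For $k<M$, Karamata's theorem shows that $v_n(k)$ is regularly varying with index $2-kD$, and that
\begin{equation}\label{eq:kar}
n^2\gamma(n)^k/v_n(k)\longrightarrow 1-kD.
\end{equation}
This includes the case $kD=1$. On $L^2(\mu)$ and $L^2(\mu^2)$ we use the norms
\[
\nn{f}^2=\sum_kv_n(k)\hat f(k)^2,\qquad \nn{h}^2=\sum_{k,l}v_n(k)v_n(l)\hat h(k,l)^2 .
\]

\subsection{A lower bound for arbitrary kernels}
A general kernel has no Hermite expansion. Even when it has one, its norm may be dominated by values that a sample of size $n$ will not meet. We therefore truncate the kernel and then delete its large rows and columns.

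\begin{defn}
For a real function $f$ let $\bar f=\max(-1,\min(f,1))$. For a kernel $h$ define
\begin{align*}
A_n(h)&=\big\{x:\ \nn{\bar h(x,\cdot)}>1\ \text{ or }\ \nn{\bar h(\cdot,x)}>1\big\},\\
T_nh(x,y)&=\bar h(x,y)\,1_{\{x\notin A_n(h),\ y\notin A_n(h)\}},\\
\Delta_n(h)&=n\,\mu(A_n(h))+\nn{T_nh}.
\end{align*}
For sequences of kernels we write $h_n\approx u_n$ if $\{h_n\ne u_n\}$ is contained in $(A_n\times\R)\cup(\R\times A_n)\cup B_n$ for some sets with $n\mu(A_n)+n^2\mu^2(B_n)\to0$.
\end{defn}

\begin{thm}\label{thm:one}
Assume \eqref{eq:lrd} and \eqref{eq:spec}, and fix $\lambda_0\in(0,1)$. For every sequence of kernels $h_n$ the following are equivalent:
\begin{enumerate}
\item[(a)] $U_n^*(h_n)\to0$ in probability;
\item[(b)] $U_n(h_n,\lambda_0)\to0$ in probability;
\item[(c)] $\Delta_n(h_n)\to0$;
\item[(d)] $h_n\approx u_n$ for some $u_n\in L^2(\mu^2)$ with $\nn{u_n}\to0$.
\end{enumerate}
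\end{thm}

The main assertion is that (b) implies (c). It can be restated as follows.

\begin{cor}
Under the same assumptions, for each $\eps>0$ there are $\delta>0$ and $n_0$ such that for all $n\ge n_0$, all kernels $h$ and all $b>0$,
\[
\Delta_n(h/b)\ge\eps\quad\Longrightarrow\quad\PP\big(|U_n(h,\lambda_0)|>\delta b\big)\ge\delta .
\]
\end{cor}

\begin{proof}
Otherwise there are $n_1<n_2<\cdots$ and kernels with $\Delta_{n_j}(h_{n_j})\ge\eps$ and $\PP(|U_{n_j}(h_{n_j},\lambda_0)|>1/j)<1/j$. With $h_n=0$ for all other $n$, (b) holds and (c) fails.
\end{proof}

\subsection{A converse to the non-central limit theorem}
Fix an integer $m\ge1$ with $mD<1$ and put
\[
b_n=n^{2-mD/2}L(n)^{m/2}.
\]
The processes $n^{-1}\gamma(n)^{-k/2}\sum_{i\le n\lambda}H_k(\xi_i)$, $0\le k\le m$, converge jointly in distribution to continuous processes $Z_k(\lambda)$; see Dobrushin and Major (1979), Taqqu (1979) and Bai and Taqqu (2013). Here $Z_0(\lambda)=\lambda$, and $Z_k$ is a multiple of the Hermite process of order $k$. Let $\mathcal P_m$ be the space of polynomials $P=\sum_{k=0}^ma_kH_k\otimes H_{m-k}$. For such $P$, the process $U_n(P,\cdot)/b_n$ therefore converges in distribution in $D[0,1]$ to
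\[
W_P(\lambda)=\sum_{k=0}^ma_kZ_k(\lambda)\big(Z_{m-k}(1)-Z_{m-k}(\lambda)\big).
\]

\begin{defn}
A kernel $h$ is \emph{$m$-reducible} if $U_n^*(h-P)/b_n\to0$ in probability for some $P\in\mathcal P_m$.
\end{defn}

By the first theorem of Dehling, Rooch and Wendler (2014), a kernel $h\in L^2(\mu^2)$ is $m$-reducible if $\hat h(k,l)=0$ for $k+l<m$ and $\sum_{k,l}|\hat h(k,l)|<\infty$. Our second result gives the exact condition.

\begin{thm}\label{thm:two}
Assume \eqref{eq:lrd}, \eqref{eq:spec} and $mD<1$. For every kernel $h$ the following are equivalent:
\begin{enumerate}
\item[(i)] $U_n(h,\cdot)/b_n$ converges in distribution in $D[0,1]$ to some process with continuous paths;
\item[(ii)] $h$ is $m$-reducible;
\item[(iii)] $\Delta_n((h-P)/b_n)\to0$ for some $P\in\mathcal P_m$.
\end{enumerate}
In this case the limit in {\rm(i)} is $W_P$.
\end{thm}

\begin{remark}
(i) Thus, at this normalization, no choice of kernel produces a continuous limit other than those found by Dehling, Rooch and Wendler.

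(ii) These authors do not assume \eqref{eq:spec}. We use it for both bounds and leave open whether it can be removed. Any extension of their theorem must, however, cover the sequences that satisfy \eqref{eq:spec}, and so is subject to our necessary conditions. They also obtain the reduction in $L^1$. We use convergence in probability, since reducible kernels need not be integrable.

(iii) For subordinated data $G(\xi_i)$, apply the theorems to $h(G(x),G(y))$.

(iv) Symmetrization as a route to converse theorems is taken from Gin\'e and Zinn (1994). The deletion of rows and columns is modelled on the independent case, as in Lata{\l}a and Zinn (2000). Our upper bound adapts the splitting into a martingale and a hypercontractively smoothed part, used for partial sums by Sly and Heyde (2008) and by Mansanarez, Poly and Zheng (2026).
\end{remark}

\section{Integrability criteria for kernels}

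We next compare reducibility with moment conditions. The integer $r$ below measures the degeneracy of the kernel; $r=0$ is the general case.

\begin{prop}\label{prop}
Assume \eqref{eq:lrd}, \eqref{eq:spec} and $mD<1$.

{\rm(i)} Every $m$-reducible kernel lies in $L^p(\mu^2)$ for all $0<p<2/(3-mD)$.

{\rm(ii)} Let $0\le r\le m/2$ and $p>p_r:=2/(2-(m-r)D)$. If $h\in L^p(\mu^2)$, and $\hat h(k,l)=0$ whenever $k+l<m$ or $\min(k,l)<r$, then $h$ is $m$-reducible with $P=\sum_{k+l=m}\hat h(k,l)\,e_k\otimes e_l$.
\end{prop}

\begin{proof}
(i) By Theorem~\ref{thm:one}, $h-P\approx u_n$ with $n\|u_n\|_2=o(b_n)$. Chebyshev's inequality gives $\mu^2(|h-P|>b_n/\sqrt n)=o(1/n)$, and $b_n/\sqrt n$ is regularly varying with index $(3-mD)/2$.

(ii) We may assume $p\le2$. Let $s\in(1,p)$ be close to $1$; note that $\Pi$ is bounded on $L^s$. We split $h-P$ by applying $\Pi+\Pi'$ in each variable. The polynomial $(\Pi\otimes\Pi)h-P$ contains only terms with $k+l>m$, so its norm $\nn{\cdot}$ is $o(b_n)$.

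The part $(\Pi'\otimes\Pi)h$ is a sum of kernels $f\otimes e_l$ with $r\le l<M$, $f\in L^p$ and $\Pi f=0$. Put $f_n=f1_{\{|f|\le n^{1/p}\}}$. Then $f\otimes e_l\approx f_n\otimes e_l$, and
\[
\nn{f_n}\le C\sqrt n\,\|f_n\|_2+Cn\|f-f_n\|_s\le Cn^{1/p+1-1/s}.
\]
Since $1/p+1-rD/2<2-mD/2$, we get $\nn{f_n\otimes e_l}=o(b_n)$. The part $(\Pi\otimes\Pi')h$ is analogous. Theorem~\ref{thm:one} disposes of these three parts.

Finally, put $h_n=h1_{\{|h|\le n^{2/p}\}}$. Then
\[
\nn{(\Pi'\otimes\Pi')h_n}\le Cn^{2/p},\qquad n^2\|(\Pi'\otimes\Pi')(h-h_n)\|_1\le Cn^{2/p+2-2/s}.
\]
Both are $o(b_n)$, as $2/p<2-mD/2$. Apply Theorem~\ref{thm:one} to the first kernel and the first moment bound \eqref{eq:first} below to the second.
\end{proof}

\section{Examples}

We keep the assumptions of Theorem~\ref{thm:two} and put $f_q=(1-\Phi)^{-1/q}$, so that $\mu(f_q>t)=t^{-q}$ for $t\ge1$.

\subsection{Kernels for which the limit theorem fails}
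None of the exponents $p_r$ can be lowered. Let $1<q<p_r$ and
\[
h=(e_{m-r}+\Pi'f_q)\otimes e_r .
\]
This kernel lies in $L^p$ for all $p<q$, and its coefficients vanish as required in Proposition~\ref{prop}(ii). Take any $P\in\mathcal P_m$ and any $x$ with $1/n\le1-\Phi(x)\le2/n$. Then $x=O(\sqrt{\log n})$. The row $(h-P)(x,\cdot)/b_n$ is a polynomial of degree at most $m$ with coefficients $O(t_n)$, where $t_n=n^{1/q}/b_n\to0$. Its coefficient of $e_r$ has exact order $t_n$, and truncation at $\pm1$ changes this coefficient by $o(t_n)$. As $t_nv_n(r)^{1/2}\to\infty$, all these $x$ belong to $A_n((h-P)/b_n)$ for large $n$. Hence $\Delta_n((h-P)/b_n)\ge1$, and $U_n(h,\cdot)/b_n$ has no continuous limit.

For $r=0$ this is the threshold found for partial sums by Sly and Heyde (2008). For $r\ge1$ the failure occurs although both Hoeffding projections of $h$ vanish.

\subsection{Reducible kernels that are not integrable}
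The exponent in Proposition~\ref{prop}(i) cannot be raised. Let $2/(3-mD)<q<1$, $P\in\mathcal P_m$ and $h=P+f_q\otimes e_M$. Then $h\notin L^q(\mu^2)$. Put $t_n=n^{1/q}\log n$ and $g_n=f_q1_{\{f_q\le t_n\}}$. We have $h-P\approx g_n\otimes e_M$, and for $1<s<2$
\[
\nn{g_n\otimes e_M}\le C\sqrt n\,\big(\sqrt n\,\|g_n\|_2+n\|g_n\|_s\big)\le Ct_nn^{3/2-1/s}.
\]
This is $o(b_n)$ for $s$ near $1$. So the process converges to $W_P$, although $h$ has no Hermite expansion.

\subsection{Power score functions}
Let $m=1$ and $h(x,y)=\sgn(y-x)|y-x|^{-\alpha}$, with $h(x,x)=0$. The values $\alpha=-1$ and $\alpha=0$ give the CUSUM and Wilcoxon statistics. We claim that $h$ is $1$-reducible if and only if
\[
\alpha<1-D/4,\qquad\text{or}\qquad\alpha=1-D/4\ \text{ and }\ L(n)\to\infty .
\]
For $\alpha\le1/2$ Proposition~\ref{prop}(ii) applies. For $\alpha>1/2$ put $\delta_n=b_n^{-1/\alpha}$, so that the condition reads $n^2\delta_n\to0$.

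Suppose that $h$ is reducible. Then $h-P\approx u_n$ with $n^2\mu^2(|u_n|>b_n)\to0$. For large $n$ we have $|h-P|>b_n$ on the strip $0<|x-y|<2^{-1/\alpha}\delta_n$ in $[0,1]^2$. The strip has measure of order $\delta_n$, and deleting the rows and columns in a set $A_n$ removes only $O(\delta_n\mu(A_n))$. Hence $n^2\delta_n\to0$.

Conversely, let $n^2\delta_n\to0$, so that $\alpha<1$. Let $P$ be the linear part of the Hermite expansion of $h$, and $u_n=h1_{\{|x-y|\ge\delta_n\}}-P\approx h-P$. The terms of $\nn{u_n}^2$ with $k,l\ge M$ sum to at most $Cn^2\delta_n^{1-2\alpha}=o(b_n^2)$. Those with exactly one index below $M$ sum to $O(n^3)$, because $\int|h(x,y)e_l(y)|\,d\mu(y)$ is bounded in $x$. The remaining coefficients are bounded, vanish for $k+l=0$, and tend to zero for $k+l=1$. Thus $\nn{u_n}=o(b_n)$.

\section{Proofs}

\subsection{Auxiliary results}
From now on, convergence of random variables means convergence in probability. A \emph{block} is an interval $I=I_n\subset\{1,\dots,n\}$ with $\liminf|I|/n>0$. We often use the Paley--Zygmund inequality
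\begin{equation}\label{eq:pz}
\PP(W\ge\E W/2)\ge(\E W)^2/(4\E W^2),\qquad W\ge0.
\end{equation}
By hypercontractivity (Janson, 1997, Chapter 5), $\|W\|_p\le(p-1)^{l/2}\|W\|_2$ for $p\ge2$ and $W$ in the $l$-th Wiener chaos. So polynomials $W$ of bounded degree in Gaussian variables satisfy
\begin{equation}\label{eq:hyp}
\|W\|_4\le C\|W\|_2,\qquad\PP(|W|\ge\|W\|_2/2)\ge c>0.
\end{equation}
In particular, they tend to zero in probability only if they do so in $L^2$.

Put $\rho=\sqrt{1-\sigma^2}$. By \eqref{eq:spec} we may assume that
\[
\xi_i=\rho Y_i+\sigma\zeta_i,
\]
where $Y=(Y_i)$ is stationary Gaussian with variance $1$ and covariances $\gamma(k)/\rho^2$, $k\ge1$, and the $\zeta_i$ are i.i.d.\ standard normal and independent of $Y$. Let $(\zeta_i')$, $(X_i)$ and $(X_i')$ be further independent i.i.d.\ standard normal sequences. Put $\xi_i'=\rho Y_i+\sigma\zeta_i'$, and let $\nu$ be the law of $(\xi_1,\xi_1')$, a normal pair with correlation $\rho^2$.

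For a block $I$, large $n$ and all $f\in L^2(\mu)$,
\begin{equation}\label{eq:var}
c\nn{f}\le\Big\|\sum_{i\in I}f(\xi_i)\Big\|_2\le C\nn{f}.
\end{equation}
By orthogonality it is enough to check this for $f=e_k$, uniformly in $k$. The second moment is then $\sum_{i,j\in I}\gamma(|i-j|)^k\le2v_n(k)$. For $1\le k<M$ it is at least $cv_n(k)-Cn$, since $\gamma$ is eventually positive. For all $k\ge1$ it is at least $(1-\rho^{2k})|I|$, by conditioning on $Y$. These bounds and the trivial case $k=0$ give \eqref{eq:var}. Treating $k<M$ and $k\ge M$ separately, we also find
\begin{equation}\label{eq:varY}
\E\Big(\sum_{i\in B}e_k(Y_i)\Big)^2\le C|B|\,v_n(k)/n,\qquad k\ge0,\ B\subset\{1,\dots,n\}.
\end{equation}

For $0<s<1$ let $\phi_s$ be the $N(0,1-s^2)$ density. The Mehler kernel
\[
p_s(x,y)=\frac{\phi_s(y-sx)}{\varphi(y)}=\sum_{l\ge0}s^le_l(x)e_l(y)
\]
is, as a function of $x$, the $\mu$-density of $N(sy,1-s^2)$. Let $\Lambda_n=\{x:x^2\le2\log n\}$, and note that $n\mu(\Lambda_n^c)\to0$. The following lemma allows us to compare the sample with an independent one, even on arbitrary sets of measure $1/n$.

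\begin{lem}\label{lem:int}
Let $I$ be a block and $0<s<1$. With probability tending to one, $|I|^{-1}\sum_{i\in I}p_s(x,Y_i)$ is at most $2$ for all $x\in\R$ and at least $1/2$ for all $x\in\Lambda_n$.
\end{lem}

\begin{proof}
With probability tending to one, $Y_1,\dots,Y_n\in\Lambda_n$. So we may consider $\ell(x)=|I|^{-1}\sum_{i\in I}p_s(x,Y_i)1_{\Lambda_n}(Y_i)$ instead. Its mean $\int_{\Lambda_n}\phi_s(y-sx)\,dy$ is at most $1$, and tends to $1$ uniformly on $\Lambda_n$ because $s<1$. For $d=\ell-\E\ell$ we have $\sup d^2\le\int(d^2+d'^2)\,dx$.

Both $d(x)$ and $d'(x)$ are centred averages of variables $f_x(Y_i)$, where $f_x(y)=\kappa(y-sx)1_{\Lambda_n}(y)/\varphi(y)$ and $\kappa$ is $\phi_s$ or $-s\phi_s'$. By \eqref{eq:varY}, their variances are at most
\[
Cn^{-1}\|f_x\|_2^2+Cn^{-2}v_n(1)\sum_{1\le k<M}\hat f_x(k)^2 .
\]
Now $\int\|f_x\|_2^2\,dx=C\int_{\Lambda_n}dy/\varphi(y)=O(n/\sqrt{\log n})$. By Young's convolution inequality, $\int\hat f_x(k)^2dx\le C\int_{\Lambda_n}e_k(y)^2dy=O((\log n)^M)$. As $n^{-2}v_n(1)=O(\gamma(n))$, we obtain $\E\sup d^2\to0$.
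\end{proof}

Given $Y$, the $\xi_i$ are independent with $\mu$-densities $p_\rho(\cdot,Y_i)$. Hence, on an event in $\sigma(Y)$ whose probability tends to one, all kernels $w\ge0$ satisfy
\begin{equation}\label{eq:first}
\sum_{i<j\le n}\E[w(\xi_i,\xi_j)\mid Y]\le4n^2\int w\,d\mu^2 .
\end{equation}
In particular, if $h_n\approx u_n$, then $U_n(h_n,\cdot)=U_n(u_n,\cdot)$ with probability tending to one.

We call a jointly measurable random function \emph{$I$-free} if it is measurable with respect to a $\sigma$-field $\mathcal F\supset\sigma(Y)$ that is independent of $(\zeta_i,\zeta_i')_{i\in I}$.

\begin{lem}\label{lem:tr}
Let $I$ be a block and let $F_n\ge0$ be $I$-free functions on $\R$. Then
\[
\sum_{i\in I}F_n(\xi_i)\to0\iff n\int(F_n\wedge1)\,d\mu\to0.
\]
If $(X_i)$ is independent of $F_n$, these are also equivalent to $\sum_{i\le n}F_n(X_i)\to0$. For $I$-free $F_n\ge0$ on $\R^2$, $\sum_{i\in I}F_n(\xi_i,\xi_i')\to0$ is equivalent to $n\int(F_n\wedge1)\,d\nu\to0$.
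\end{lem}

\begin{proof}
For an array of variables $W_i\ge0$ that are independent given $\mathcal F$, we have $\sum W_i\to0$ if and only if $S=\sum\E[W_i\wedge1\mid\mathcal F]\to0$. This follows from Markov's inequality and from $\E[\exp(-\sum W_i)\mid\mathcal F]\le e^{-S/2}$. It settles the assertion on $(X_i)$. For $W_i=F_n(\xi_i)$, Lemma~\ref{lem:int} gives, with probability tending to one,
\[
\frac{|I|}2\Big(\int(F_n\wedge1)\,d\mu-\mu(\Lambda_n^c)\Big)\le S\le2n\int(F_n\wedge1)\,d\mu .
\]
For pairs, note that $\xi_i-\xi_i'$ is independent of $(Y,\xi_i+\xi_i')$. The conditional law of $(\xi_i,\xi_i')$ thus has $\nu$-density $p_s((x+x')/\sqrt{2+2\rho^2},Y_i)$ with $s^2=2\rho^2/(1+\rho^2)$, and the same argument applies.
\end{proof}

The next lemma rules out cancellation between large terms.

\begin{lem}\label{lem:sq}
Let $I$ be a block and let $F_n$ be $I$-free, with values in Euclidean spaces of arbitrary finite dimensions. If $|\sum_{i\in I}F_n(\xi_i)|\to0$, then $\sum_{i\in I}|F_n(\xi_i)|^2\to0$.
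\end{lem}

\begin{proof}
Write $F=F_n$ and $V_i=F(\xi_i)-F(\xi_i')$. Then $|\sum V_i|\to0$. The law of this sum is unchanged if the $V_i$ are multiplied by independent random signs. Given the $V_i$, the norm of the signed sum has second moment $\sum|V_i|^2$ and fourth moment at most $3(\sum|V_i|^2)^2$. So \eqref{eq:pz} gives $\sum|V_i|^2\to0$. With $G(x,x')=|F(x)-F(x')|^2\wedge1$, Lemma~\ref{lem:tr} yields $n\int G\,d\nu\to0$.

For bounded complex $f$,
\[
\int|f(x)-f(x')|^2d\nu=2\sum_{k\ge1}(1-\rho^{2k})|\hat f(k)|^2\ge\sigma^2\int|f(x)-f(x')|^2d\mu^2 .
\]
Take $f=\exp(\mathrm i\langle z,F\rangle)$ and average over a standard normal vector $z$. The integrand becomes $2-2\exp(-|F(x)-F(x')|^2/2)$, which lies between $G/2$ and $2G$. Hence $n\int G\,d\mu^2\to0$.

Let $X_0\sim\mu$ be independent of everything else. By Markov's inequality $n\int G(x,X_0)\,d\mu(x)\to0$, and so $\sum_{i\in I}|F(\xi_i)-F(X_0)|^2\to0$ by Lemma~\ref{lem:tr}. Since the mean minimizes the sum of squared distances,
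\[
\sum_{i\in I}|F(\xi_i)|^2\le\sum_{i\in I}|F(\xi_i)-F(X_0)|^2+\frac1{|I|}\Big|\sum_{i\in I}F(\xi_i)\Big|^2\to0.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:el}
{\rm(i)} If $n\mu(A_n)\to0$, then $\sup_{|f|\le1}\nn{f1_{A_n}}\to0$.

{\rm(ii)} Let $0\le w_n\le1$ be kernels whose rows and columns have $\mu$-integrals at most $1/n$. If $\sum_{i,j\le n}w_n(X_i,X_j')\to0$, then $n^2\int w_n\,d\mu^2\to0$.
\end{lem}

\begin{proof}
(i) The squared norm is at most
\[
(n\mu(A_n))^2+v_n(1)\sum_{1\le k<M}\Big(\int_{A_n}|e_k|\,d\mu\Big)^2+Cn\mu(A_n),
\]
and the integrals are $O(n^{-1+D/4})$ by H\"older's inequality.

(ii) The sum has mean $t=n^2\int w_n\,d\mu^2$ and second moment at most $t^2+3t$. By \eqref{eq:pz} it is at least $t/2$ with probability at least $t/(4t+12)$.
\end{proof}

It remains to rule out cancellation between the Hermite terms of low order.

\begin{lem}\label{lem:pol}
Let $P_n$ lie in the span of $\{e_k\otimes e_l:k,l<M\}$. If $U_n(P_n,\lambda_0)\to0$, then $\nn{P_n}\to0$.
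\end{lem}

\begin{proof}
Let $I=\{1,\dots,[n\lambda_0]\}$ and $J=\{1,\dots,n\}\setminus I$. Put $S_k=v_n(k)^{-1/2}\sum_{i\in I}e_k(\xi_i)$, and define $S_k'$ likewise with $J$. Suppose that the lemma fails. Dividing by $\nn{P_n}$ and passing to a subsequence, we find a fixed matrix $(c_{kl})\ne0$ with
\begin{equation}\label{eq:rel}
\sum_{k,l<M}c_{kl}S_kS_l'\to0 .
\end{equation}
For $w\in C[2,3]$ let $\eta_n=n^{-1}\gamma(n)^{-1/2}\sum_{2n<j\le3n}w(j/n)\xi_j$. Its variance is bounded, and uniformly in $i\le n$
\[
\theta_i:=\Cov(\xi_i,\eta_n)=\gamma(n)^{1/2}(\psi(i/n)+o(1)),\qquad\psi(s)=\int_2^3\frac{w(z)\,dz}{(z-s)^D}.
\]
The densities $\exp(t\eta_n-t^2\E\eta_n^2/2)$ are bounded in $L^2$ and shift $\xi_i$ by $t\theta_i$. So for every real $t$, \eqref{eq:rel} remains true with $\xi_i+t\theta_i$ in place of $\xi_i$. Its left side is then a polynomial in $t$ of bounded degree, and each coefficient must tend to zero.

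Since $H_k(x+\theta)=\sum_a\binom ka\theta^aH_{k-a}(x)$, the coefficients of $t^a$, $a\ge1$, in the shifted $S_k$ have $L^2$-norm at most $Cn\gamma(n)^{k/2}v_n(k)^{-1/2}$. By \eqref{eq:kar} they are bounded, and they tend to zero if $kD=1$. For $kD<1$ put
\[
\deg k=k,\qquad\alpha_k=\Big(\frac{1-kD}{k!}\Big)^{1/2}\int_0^{\lambda_0}\psi^k,\qquad\alpha_k'=\Big(\frac{1-kD}{k!}\Big)^{1/2}\int_{\lambda_0}^1\psi^k .
\]
The numbers $\alpha_k,\alpha_k'$ are the limits of the leading coefficients of the shifted $S_k,S_k'$. For $kD=1$ put $\deg k=0$, $\alpha_k=S_k$ and $\alpha_k'=S_k'$. Let $q$ be the largest value of $\deg k+\deg l$ with $c_{kl}\ne0$. The coefficient of $t^q$ gives
\begin{equation}\label{eq:top}
\sum_{\deg k+\deg l=q}c_{kl}\alpha_k\alpha_l'\to0 .
\end{equation}

If $1/D$ is not an integer, the left side is a constant $\beta_0$, which must vanish. If $k=1/D$ is an integer, it has the form $\beta_0+\beta_1S_k+\beta_2S_k'+\beta_3S_kS_k'$ with constants $\beta_j$, and it tends to zero in $L^2$. The component of $S_kS_k'$ in the chaos of order $2k$ has norm at least $\|S_k\|_2\|S_k'\|_2$. This follows from the identity $(2k)!\|f\tilde\otimes g\|^2=k!^2\sum_{a=0}^k\binom ka^2\|f\otimes_ag\|^2$ for symmetric $k$-tensors; see Nourdin and Rosi\'nski (2014). By \eqref{eq:var} we get $\beta_3=0$. Moreover $|\E S_kS_k'|\le v_n(k)^{-1}\sum_{i<n}i|\gamma(i)|^k\to0$, by Karamata's theorem and \eqref{eq:kar}. So all $\beta_j$ vanish.

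The functions $\psi$ form a dense subspace of $C[0,1]$. Indeed, if a finite signed measure $\pi$ annihilates them, then $\int(z-s)^{-D}d\pi(s)$ vanishes on $[2,3]$, and by analyticity for all $z>1$. Expanding in $1/z$ shows that all moments of $\pi$ are zero. Thus the $\beta_j$, as functionals of $\psi$, vanish on $C[0,1]$. By dominated convergence they vanish for $\psi=x1_{[0,\lambda_0]}+y1_{(\lambda_0,1]}$ and all real $x,y$. For this $\psi$, each $c_{kl}$ in \eqref{eq:top} occurs in exactly one $\beta_j$, and up to a positive factor it is the coefficient of $x^{\deg k}y^{\deg l}$ there. So all these $c_{kl}$ are zero, contrary to the choice of $q$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:one}}
Clearly (a) implies (b). If (c) holds, then (d) holds with $u_n=T_nh_n$. Indeed, outside the deleted rows and columns, $h_n$ and $u_n$ differ only where $|u_n|=1$, and $n^2\mu^2(|u_n|=1)\le\nn{u_n}^2$.

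\medskip
\emph{Proof that {\rm(d)} implies {\rm(a)}.} We may replace $h_n$ by $u=u_n$. Let $p=1+1/\rho>2$. By hypercontractivity and \eqref{eq:varY}, $\|\sum_{i\in B}e_l(Y_i)\|_p\le C\rho^{-l/2}(|B|v_n(l)/n)^{1/2}$. Decomposing into dyadic intervals and using $\sum_j2^{j(1/p-1/2)}<\infty$, we obtain
\begin{equation}\label{eq:max1}
\Big\|\max_{b\le n}\Big|\sum_{i\le b}e_l(Y_i)\Big|\Big\|_2\le C\rho^{-l/2}v_n(l)^{1/2}.
\end{equation}
Let $E_i$ denote integration over $\zeta_i$. For $f\in L^2(\mu)$ we have $E_if(\xi_i)=\sum_l\rho^l\hat f(l)e_l(Y_i)$. We apply \eqref{eq:max1} and the Cauchy--Schwarz inequality to this series, and Doob's inequality to the martingale differences $(1-E_i)f(\xi_i)$. This gives
\begin{equation}\label{eq:max2}
\Big\|\max_{b\le n}\Big|\sum_{i\le b}E_if(\xi_i)\Big|\Big\|_2+\Big\|\max_{b\le n}\Big|\sum_{i\le b}f(\xi_i)\Big|\Big\|_2\le C\nn{f}.
\end{equation}
Write $u_{ij}=u(\xi_i,\xi_j)$ and $d_{ij}=(1-E_i)(1-E_j)u_{ij}$, so that
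\[
u_{ij}=E_ju_{ij}+E_iu_{ij}-E_iE_ju_{ij}+d_{ij}.
\]
With $f_l(x)=\int u(x,y)e_l(y)\,d\mu(y)$, Parseval's identity gives $E_ju_{ij}=\sum_l\rho^lf_l(\xi_i)e_l(Y_j)$. Hence, by \eqref{eq:max1} and \eqref{eq:max2},
\[
\E\max_b\Big|\sum_{i\le b<j\le n}E_ju_{ij}\Big|\le C\sum_l\rho^{l/2}v_n(l)^{1/2}\nn{f_l}\le C\nn{u}.
\]
The terms $E_iu_{ij}$ and $E_iE_ju_{ij}$ are bounded in the same way. Finally,
\[
\sum_{i\le b<j\le n}d_{ij}=\sum_{i<j\le n}d_{ij}-\sum_{i<j\le b}d_{ij}-\sum_{b<i<j\le n}d_{ij}.
\]
Given $Y$, the $d_{ij}$ are orthogonal, and the last two sums are a martingale and a reversed martingale in $b$. On the event where \eqref{eq:first} holds, Doob's inequality bounds the conditional second moment of the maximum by $Cn^2\|u\|_2^2\le C\nn{u}^2$. This proves (a).

\medskip
\emph{Proof that {\rm(b)} implies {\rm(c)}.} Write $h=h_n$, and let $I,J$ be as in Lemma~\ref{lem:pol}.

\emph{Step 1: the sum of squares.} Lemma~\ref{lem:sq}, applied to the $I$-free function $x\mapsto\sum_{j\in J}h(x,\xi_j)$, gives $\sum_{i\in I}(\sum_{j\in J}h(\xi_i,\xi_j))^2\to0$. This is the hypothesis of the same lemma for the $J$-free function $y\mapsto(h(\xi_i,y))_{i\in I}$. We obtain the first of the relations
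\begin{equation}\label{eq:squares}
\sum_{i\in I}\sum_{j\in J}h(\xi_i,\xi_j)^2\to0,\qquad\sum_{i,j\le n}h(X_i,X_j')^2\to0 .
\end{equation}
The second follows by two applications of Lemma~\ref{lem:tr}.

\emph{Step 2: a preliminary deletion.} Let $A^0$ be the set of $x$ with $n\|\bar h(x,\cdot)\|_2^2>1$ or $n\|\bar h(\cdot,x)\|_2^2>1$. If $x$ satisfies the first inequality, then $\PP(\sum_{j\le n}\bar h(x,X_j')^2\ge1/2)\ge1/8$ by \eqref{eq:pz}. In view of \eqref{eq:squares}, the probability that one of $X_1,\dots,X_n$ satisfies it tends to zero. Columns are treated alike, and so $n\mu(A^0)\to0$. Put $g^0=\bar h\,1_{\{x,y\notin A^0\}}$. Lemma~\ref{lem:el}(ii), applied to $(g^0)^2$, shows that $n\|g^0\|_2\to0$. By \eqref{eq:squares}, with probability tending to one $g^0$ agrees with $h$ at all $(\xi_i,\xi_j)$, $i\in I$, $j\in J$. Thus $U_n(g^0,\lambda_0)\to0$.

\emph{Step 3: rows and columns.} We claim that any bounded kernels $u=u_n$ with $n\|u\|_2\to0$ and $U_n(u,\lambda_0)\to0$ satisfy
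\begin{equation}\label{eq:rows}
n\int\big(\nn{u(x,\cdot)}^2\wedge1\big)\,d\mu(x)\to0,
\end{equation}
and likewise for columns. Put $u_x=u(x,\cdot)$, $R(x)=\sum_{j\in J}u_x(\xi_j)$ and $R_0(x)=\sum_{j\in J}\Pi u_x(\xi_j)$. Lemmas~\ref{lem:sq} and~\ref{lem:tr} give $n\int(R^2\wedge1)\,d\mu\to0$. By \eqref{eq:var},
\[
n\,\E\int(R-R_0)^2d\mu\le Cn\int\nn{\Pi'u_x}^2\,d\mu(x)\le Cn^2\|u\|_2^2\to0 .
\]
Therefore $V=n\int(R_0^2\wedge1)\,d\mu\to0$. Let $w(x)=\nn{\Pi u_x}^2\wedge1$. By \eqref{eq:hyp} and \eqref{eq:var},
\[
\E(R_0(x)^2\wedge1)\ge cw(x),\qquad\|R_0(x)^2\wedge1\|_2\le Cw(x).
\]
Minkowski's inequality gives $\|V\|_2\le C\E V$, and so $\E V\to0$ by \eqref{eq:pz}. Hence $n\int w\,d\mu\to0$. Together with the bound for $\Pi'u_x$, this is \eqref{eq:rows}.

\emph{Step 4: conclusion.} By Lemma~\ref{lem:el}(i), $\nn{\bar h(x,\cdot)}\le\nn{g^0(x,\cdot)}+o(1)$ uniformly in $x\notin A^0$, and likewise for columns. So \eqref{eq:rows} for $g^0$ implies $n\mu(A_n(h))\to0$.

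Let $g=T_nh$. As in Step 2, $U_n(g,\lambda_0)\to0$. Since $A^0\subset A_n(h)$, we have $|g|\le|g^0|$, and \eqref{eq:rows} holds for $g$. By Lemma~\ref{lem:el}(i), the rows and columns of $g$ have norms at most $1+o(1)$, so the minimum with $1$ can be omitted. This means that
\[
n\sum_{k,l}\big(v_n(k)+v_n(l)\big)\hat g(k,l)^2\to0 .
\]
As $v_n(k)\le Cn$ for $k\ge M$, the polynomial $P_n=(\Pi\otimes\Pi)g$ satisfies $\nn{g-P_n}\to0$. Since (d) implies (a), we get $U_n(P_n,\lambda_0)\to0$. Lemma~\ref{lem:pol} now gives $\nn{P_n}\to0$, and hence $\nn{g}\to0$. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:two}}
By Theorem~\ref{thm:one}, (ii) and (iii) are equivalent, and (ii) implies (i) with limit $W_P$. Assume (i), and put $f=f_n=h/b_n$. Then $U_n(f,1/2)$ is tight, and the largest jump of $U_n(f,\cdot)$ tends to zero.

\emph{Step 1: $f\approx T_nf$.} Let $I=\{1,\dots,[n/2]\}$ and $J=\{1,\dots,n\}\setminus I$. For $b\in I$, the sum $\sum_{i\le b}\sum_{j\in J}f(\xi_i,\xi_j)$ is the difference of the two-sample statistics, split at $b$, of the whole sample and of its first half. Taking increments in $b$ gives $\max_{i\in I}|\sum_{j\in J}f(\xi_i,\xi_j)|\to0$. Lemma~\ref{lem:tr}, applied to indicator functions, yields
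\begin{equation}\label{eq:jump}
\max_{i\le n}\Big|\sum_{j\in J}f(X_i,\xi_j)\Big|\to0 .
\end{equation}
Using the second half of the sample and stationarity, we get the corresponding statement for columns.

Suppose that nonrandom functions $\phi_n$ satisfy $\sum_{j\in J}\phi_n(\xi_j)\to0$. By Lemmas~\ref{lem:sq} and~\ref{lem:tr}, $\sum_{j\in J}\bar\phi_n(\xi_j)\to0$ and $n\|\bar\phi_n\|_2^2\to0$. Thus $\nn{\Pi'\bar\phi_n}\to0$, and then $\nn{\Pi\bar\phi_n}\to0$ by \eqref{eq:hyp} and \eqref{eq:var}. Arguing as in the Corollary, we find $\delta>0$ such that for large $n$ and every $\phi$ with $\nn{\bar\phi}>1$ we have $\PP(|\sum_{j\in J}\phi(\xi_j)|>\delta)\ge\delta$. Conditioning on $(X_i)$ in \eqref{eq:jump}, and treating columns alike, we conclude that $n\mu(A_n(f))\to0$.

Next let $F(y)=(f(X_i,y))_{i\le n}$ and $B_t=\{y:|F(y)|_\infty>t\}$. Given $Y$ and $(X_i)$, the vectors $F(\xi_j)-F(\xi_j')$ are independent and symmetric. By \eqref{eq:jump} and L\'evy's inequality, $\max_{j\in J}|F(\xi_j)-F(\xi_j')|_\infty\to0$. So $n\nu(B_1\times B_{1/2}^c)\to0$ by Lemma~\ref{lem:tr}.

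For $\eps>0$, the kernels $n^{-\eps}f$ satisfy (b) of Theorem~\ref{thm:one}, and hence \eqref{eq:squares}. Lemma~\ref{lem:tr} then gives $n^{1-2\eps}\mu(B_{1/2})\to0$. By hypercontractivity, $\nu(B\times B)\le\mu(B)^{2/(1+\rho^2)}$ for all Borel sets $B$. Choosing $\eps$ small, we obtain
\[
n\mu(B_1)\le n\nu(B_1\times B_{1/2}^c)+n\mu(B_{1/2})^{2/(1+\rho^2)}\to0 .
\]
So with probability tending to one, $|f(X_i,X_j')|\le1$ for all $i,j\le n$. Lemma~\ref{lem:el}(ii) applies to the indicator of $\{|f|>1\}\cap(A_n(f)^c\times A_n(f)^c)$, and shows that $f\approx T_nf$.

\emph{Step 2: comparison of sample sizes.} Call a sequence of kernels $g_n$ \emph{tame} if $|g_n|$ and the norms $\nn{\cdot}$ of all rows and columns are bounded by a constant $C$. Then $\Delta_n(g_n/C)=\nn{g_n}/C$. By Theorem~\ref{thm:one}, a tame sequence with $U_n(g_n,1/2)\to0$ satisfies $\nn{g_n}\to0$.

The sequence $T_nf_n$ is tame by Step 1 and Lemma~\ref{lem:el}(i). Put $u_n=b_nT_nf_n\approx h$. For every fixed integer $K\ge2$ we claim that
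\begin{equation}\label{eq:scale}
\nn{u_n}\le Cb_n,\qquad\max_{n\le n'\le Kn}\nn{u_n-u_{n'}}=o(b_n).
\end{equation}
If $\nn{u_n}/b_n\to\infty$ along a subsequence, then along it $u_n/\nn{u_n}$ is tame, has norm $1$, and its statistic tends to zero by tightness. This is impossible. For the second claim, let $n'$ attain the maximum. The sequence $(u_n-u_{n'})/b_n$ is tame, since $v_n\le v_{n'}$ and $b_{n'}=O(b_n)$. Its statistic tends to zero, since $u_n\approx h\approx u_{n'}$.

\emph{Step 3: only degree $m$ survives.} Write $u_n=Q_n+P_n+R_n$, collecting the Hermite terms with $k+l<m$, $k+l=m$ and $k+l>m$, respectively. By orthogonality, \eqref{eq:scale} holds for each part.

When the sample size is multiplied by $K$, $b_n^2$ is asymptotically multiplied by $K^{4-mD}$. The weight $v_n(k)v_n(l)$ is asymptotically multiplied by $K^{4-(k+l)D}$ if $k,l<M$. For all other $k,l$ the factor is eventually at most $CK^3$, uniformly in $k,l$. With $n'=\lceil n/K\rceil$, \eqref{eq:scale} therefore gives
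\begin{align*}
\nn{Q_n}&\le\nn{Q_{Kn}}+o(b_n)\le\big(CK^{-D/2}+o(1)\big)b_n,\\
\nn{R_n}&\le\nn{R_{n'}}+o(b_n)\le\big(CK^{-\min(D,\,1-mD)/2}+o(1)\big)b_n,
\end{align*}
where $C$ does not depend on $K$. Hence $\nn{Q_n+R_n}=o(b_n)$, and Theorem~\ref{thm:one} yields $U_n^*(h-P_n)/b_n\to0$.

\emph{Step 4: convergence of $P_n$.} For $k+l=m$ the weights have exact order $b_n^2$. By \eqref{eq:scale}, $(P_n)$ is bounded in the finite-dimensional space $\mathcal P_m$, and $P_{n+1}-P_n\to0$. Its set of limit points is therefore connected. For each limit point $P$, the process $W_P$ has the law of the limit in (i). It suffices to show that only finitely many $P\in\mathcal P_m$ share a given function $\lambda\mapsto\E W_P(\lambda)^2$.

By the diagram formula for multiple Wiener--It\^o integrals,
\[
\E W_P(\lambda)^2=\sum_{k,k'}a_ka_{k'}\sum_\Gamma C_\Gamma\int_{[0,\lambda]^2\times[\lambda,1]^2}\prod_{1\le i<i'\le4}|s_i-s_{i'}|^{-D\Gamma_{ii'}}\,ds .
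\]
Here $\Gamma$ runs over the loopless multigraphs on four vertices with degrees $k,k',m-k,m-k'$, the $\Gamma_{ii'}$ are the edge multiplicities, and $C_\Gamma>0$. Each $\Gamma$ has $m$ edges. Put $j=\Gamma_{12}\le\min(k,k')$ and
\[
\Psi(s_3,s_4)=s_3^{-D(\Gamma_{13}+\Gamma_{23})}s_4^{-D(\Gamma_{14}+\Gamma_{24})}|s_3-s_4|^{-D\Gamma_{34}}.
\]
For $s_1,s_2\le\lambda$, the integral over $s_3,s_4$ of all factors except $|s_1-s_2|^{-jD}$ lies between $\int_{[\lambda,1]^2}\Psi$ and $\int_{[0,1]^2}\Psi$. As $mD<1$, these are finite and differ by $O(\lambda^{1-(m-j)D})$. So the fourfold integral is a positive multiple of $\lambda^{2-jD}$ plus $O(\lambda^{3-mD})$. Consequently
\[
\E W_P(\lambda)^2=\sum_{j=0}^mq_j(a_j,\dots,a_m)\,\lambda^{2-jD}+o(\lambda^2),\qquad\lambda\to0,
\]
where $q_j$ is a quadratic form in which $a_j^2$ has a positive coefficient. The left side determines the values of all $q_j$. Solving successively for $a_m,\dots,a_0$ leaves at most $2^{m+1}$ possibilities. Thus $P_n$ converges to some $P\in\mathcal P_m$, and $U_n^*(h-P)/b_n\to0$. \hfill$\Box$

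\begin{thebibliography}{99}
\bibitem{BT} Bai, S. and Taqqu, M.S. (2013). Multivariate limit theorems in the context of long-range dependence. \emph{J. Time Series Anal.} 34, 717--743.
\bibitem{BZ} Beutner, E. and Z\"ahle, H. (2014). Continuous mapping approach to the asymptotics of $U$- and $V$-statistics. \emph{Bernoulli} 20, 846--877.
\bibitem{DRW} Dehling, H., Rooch, A. and Wendler, M. (2014). Two-sample U-statistic processes for long-range dependent data. arXiv:1404.0551.
\bibitem{DT} Dehling, H. and Taqqu, M.S. (1989). The empirical process of some long-range dependent sequences with an application to $U$-statistics. \emph{Ann. Statist.} 17, 1767--1783.
\bibitem{DM} Dobrushin, R.L. and Major, P. (1979). Non-central limit theorems for non-linear functionals of Gaussian fields. \emph{Z. Wahrsch. Verw. Gebiete} 50, 27--52.
\bibitem{GZ} Gin\'e, E. and Zinn, J. (1994). A remark on convergence in distribution of $U$-statistics. \emph{Ann. Probab.} 22, 117--125.
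\bibitem{J} Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.
\bibitem{LZ} Lata{\l}a, R. and Zinn, J. (2000). Necessary and sufficient conditions for the strong law of large numbers for $U$-statistics. \emph{Ann. Probab.} 28, 1908--1924.
\bibitem{LL} L\'evy-Leduc, C., Boistard, H., Moulines, E., Taqqu, M.S. and Reisen, V.A. (2011). Asymptotic properties of $U$-processes under long-range dependence. \emph{Ann. Statist.} 39, 1399--1426.
\bibitem{MPZ} Mansanarez, P., Poly, G. and Zheng, G. (2026). Breuer--Major--Donsker invariance principle. arXiv:2607.11469.
\bibitem{NR} Nourdin, I. and Rosi\'nski, J. (2014). Asymptotic independence of multiple Wiener--It\^o integrals and the resulting limit laws. \emph{Ann. Probab.} 42, 497--526.
\bibitem{SH} Sly, A. and Heyde, C. (2008). Nonstandard limit theorem for infinite variance functionals. \emph{Ann. Probab.} 36, 796--805.
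\bibitem{T} Taqqu, M.S. (1979). Convergence of integrated processes of arbitrary Hermite rank. \emph{Z. Wahrsch. Verw. Gebiete} 50, 53--83.
\bibitem{Z} Zhang, C.-H. (1999). Sub-Bernoulli functions, moment inequalities and strong laws for nonnegative and symmetrized $U$-statistics. \emph{Ann. Probab.} 27, 432--453.
\end{thebibliography}

\end{document}
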